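# Rigidity of Optimal Sample Points in Multivariate Trigonometric Polynomial Models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In *active learning*, the sample points are chosen so as to minimize the generalization error. Ogawa and Sugiyama [10] gave an operator equation for the optimal choice. They exhibited two families of solutions for trigonometric polynomials of one variable, and remarked that their discussion extends to several variables. In this paper, we ask what *all* the solutions in several variables are when only a few spare samples are available.

Let the model have $N_l$ frequencies in the $l$-th of $L$ variables. Its dimension is $N=N_1\cdots N_L$, and we take $M$ samples. Two cases are known. For $L=1$, optimal sets are designs on the circle, and Hong [4] proved that they are regular polygons when $M<2N$. For $M=N$, optimal sets correspond to tilings of the torus by boxes [5, 6, 8]. When $L\ge2$ these form continuous families, and in high dimensions they can be very irregular [9].

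We show that this freedom disappears as soon as one sample is added. If
$$N<M<N+\min_l N_l,$$
then every optimal set is a translate of a finite subgroup of the torus. We list these subgroups and count them. For $L\ge2$, the conclusion fails at both ends of the range. For $L=1$, the range is Hong's.

Lattice designs for Fourier regression were developed in [11]. The lattices in our list are of the kind that Kolountzakis [7] used to tile space by a union of two boxes. Führer [2] proved a uniqueness theorem for lattice tilings by cubes of two sizes. Cambie, Gao, Kim, and Liu [1] classified the $L$-element sets with distinct subset sums modulo $2^L+1$, which amounts to classifying the optimal cyclic groups for $N_l=2$ and $M=N+1$. These works assume a group structure. Here the sample points are arbitrary, and the group structure is the conclusion. To our knowledge, such a conclusion was available in several variables only for $L=2$, $N_1=N_2=2$, $M=5$, where it follows from Haagerup's classification of complex Hadamard matrices of order five [3].

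## 2 Formulation of the problem

Let $N_1,\dots,N_L\ge2$ be integers, and let
$$B=\{n\in\mathbb Z^L: 0\le n_l<N_l\ \text{ for } 1\le l\le L\}.$$
For $\boldsymbol x=(x^{(1)},\dots,x^{(L)})$ in $(\mathbb R/2\pi\mathbb Z)^L$, put $z_l=\exp(ix^{(l)})$ and $\boldsymbol z^n=\prod_l z_l^{n_l}$. The model $H$ is the Hilbert space with orthonormal basis $\{\boldsymbol z^n:n\in B\}$. Translating $B$ multiplies $H$ by a function of modulus one and does not change the problem. Thus the symmetric frequency ranges of [10] are included.

Let $A$ be the sampling operator of the points $\boldsymbol x_1,\dots,\boldsymbol x_M$, where repetitions are allowed. For white noise of variance $\sigma^2$, the optimal unbiased learning operator has generalization error
$$J_0=\sigma^2\,\mathrm{tr}\left((A^*A)^{-1}\right)\ge \sigma^2N/M. \tag{1}$$
Equality holds if and only if $A^*A=MI$ [10, Theorem 12].

**Definition 1 (Optimal set)** *The sample points form an* optimal set *if equality holds in Eq.(1).*

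From now on, $\mathbb C^M$ carries the inner product $\langle f,g\rangle=\frac1M\sum_m f_m\overline{g_m}$. We identify a function with its vector of sample values, and also with the operator of multiplication by that vector. The equation $A^*A=MI$ then reads
$$\langle \boldsymbol z^n,1\rangle=0\quad : n\ne0,\ \ |n_l|<N_l\ \text{ for all } l. \tag{2}$$
Equivalently, the monomials with exponents in any translate of $B$ are orthonormal in $\mathbb C^M$.

**Definition 2 (Cyclic system)** *Let $r$ be a positive integer. A* cyclic system of excess $r$ *is a system of equations*
$$z_l^{N_l}=c_l\,z_{\rho(l)}^{\,b_{\rho(l)}}\quad :1\le l\le L, \tag{3}$$
*where $\rho$ is a permutation of $\{1,\dots,L\}$ consisting of one cycle, $|c_l|=1$, and the $b_l$ are integers with $b_1\cdots b_L=-r$.*

The class of cyclic systems is preserved by renumbering the variables and by the *reflections* $z_l\mapsto z_l^{-1}$.

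**Lemma 3** *A cyclic system of excess $r$ has exactly $N+r$ solutions. They form a translate of a finite subgroup, and they are an optimal set.*

**Proof.** Let $e_l$ be the unit vectors, and let $\Lambda$ be the lattice generated by the vectors $N_le_l-b_{\rho(l)}e_{\rho(l)}$. Their determinant is $N-\prod_l b_l=N+r$. Hence the solutions form a translate of the annihilator of $\Lambda$, which has order $N+r$. The sum of $\boldsymbol z^n$ over the solutions vanishes unless $n\in\Lambda$.

An element of $\Lambda$ has coordinates $n_j=N_jk_j-b_jk_{\rho^{-1}(j)}$ with $k\in\mathbb Z^L$. Assume that $|n_j|<N_j$ for all $j$. If $k_j\neq0$, then $b_jk_{\rho^{-1}(j)}$ is nonzero and has the sign of $k_j$. Going around the cycle gives $\prod_j b_j>0$, which is false. Hence $k=0$, and Eq.(2) holds. (Q.E.D.)

In particular, for every $M>N$ the optimal sets are exactly the minimizers of $J_0$.

## 3 Classification of optimal sets

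The main result is the converse of Lemma 3.

**Theorem 4 (Rigidity of optimal sample points)** *Let $M=N+r$ with $0<r<\min_l N_l$. Then $M$ sample points form an optimal set if and only if they are the solutions, each taken once, of a cyclic system of excess $r$.*

Four lemmas precede the proof. Throughout this section, an optimal set with $M=N+r$ and $0<r<\min_lN_l$ is fixed. We study the $r$-dimensional *residual space*
$$G=R(A)^\perp\subset\mathbb C^M,$$
which consists of the noise vectors removed by the optimal learning operator. It will turn out to be spanned by a small box of monomials attached to a corner of $B$. Two auxiliary facts, Lemmas 11 and 12, are proved in Appendix.

### 3.1 Residual space along one variable

Let $P$ be the orthogonal projection onto $G$. The projection onto $R(A)$ has all diagonal entries equal to $N/M$. Hence, for every $f\in\mathbb C^M$,
$$\mathrm{tr}(f)=M\langle f,1\rangle,\qquad \mathrm{tr}(Pf)=r\langle f,1\rangle. \tag{4}$$

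Let $F_l$ be the span of $\{\boldsymbol z^n:n\in B,\ n_l=0\}$. In this subsection we fix $l$ and write $z=z_l$, $p=N_l$, $F=F_l$. We have
$$\mathbb C^M=G\oplus F\oplus zF\oplus\cdots\oplus z^{p-1}F. \tag{5}$$
Multiplying Eq.(5) by $z$ and comparing the two orthogonal decompositions gives
$$G\oplus F=zG\oplus z^pF. \tag{6}$$
For $g\in G$ and $v\in F$, we may therefore write
$$zg=Cg+\alpha g,\qquad z^pv=\gamma v+Tv,$$
with $Cg,\gamma v\in G$ and $\alpha g,Tv\in F$. The operator $\begin{pmatrix}C&\gamma\\ \alpha&T\end{pmatrix}$ on $G\oplus F$ is unitary. Put $S_0=T$ and $S_k=\alpha C^{k-1}\gamma$ for $k\ge1$.

**Lemma 5 (Properties of $C$)** *The following statements hold.*

(i) *$C^r=0$. Hence $S_k=0$ for $k>r$. Moreover, $z^{p-1}G$ and $z^pG$ are orthogonal to $G$.*

(ii) *Every $g\in G$ satisfies $g=\sum_{j=1}^r z^{-j}\alpha C^{j-1}g$.*

(iii) *$\langle z^{p+k}v,v'\rangle=\langle S_kv,v'\rangle$ for $v,v'\in F$ and $0\le k\le p-1$.*

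(iv) *$\Theta(\zeta)=\sum_k\zeta^kS_k$ is unitary for $|\zeta|=1$.*

**Proof.** Induction on $k$ gives
$$z^kg=C^kg+\sum_{j=1}^k z^{k-j}\alpha C^{j-1}g. \tag{7}$$
For $k\le p$ the sum lies in $R(A)$, so $Pz^kg=C^kg$. Eqs.(4) and (2) now give $\mathrm{tr}(C^k)=0$ for $1\le k\le p-1$. Since $\dim G=r\le p-1$, Newton's identities show that $C^r=0$. This proves (i). Eq.(7) with $k=r$ gives (ii).

Statement (iii) is clear for $k=0$. For $1\le k\le p-1$, we have $z^{p+k}v=z^k\gamma v+z^kTv$. The second term is orthogonal to $F$. By Eq.(7), the component of the first term in $F$ is $S_kv$.

For (iv), put $g=\zeta(I-\zeta C)^{-1}\gamma v$. The unitary operator above maps $(g,v)$ to $(\zeta^{-1}g,\Theta(\zeta)v)$. Hence $\|\Theta(\zeta)v\|=\|v\|$. (Q.E.D.)

**Lemma 6 (Absence of geometric progressions)** *Let $v\in F$ and $\lambda\in\mathbb C$ be nonzero, and let $f=\sum_{j=0}^{p-1}\lambda^jz^jv$. Then $\boldsymbol z^nf\notin G$ for every $n\in\mathbb Z^L$.*

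**Proof.** Normalize $\|v\|=1$ and put $\mu_k=\langle z^kv,v\rangle$. Then $\mu_0=1$ and $\mu_k=0$ for $0<k<p$. By Lemma 5, the polynomial
$$\theta(\zeta)=\sum_{d=0}^{p-1}\mu_{p+d}\,\zeta^d=\langle\Theta(\zeta)v,v\rangle$$
has modulus at most one on the unit circle.

Assume that $\boldsymbol z^nf\in G$. Then $\langle z^{p-1}f,f\rangle=\langle z^pf,f\rangle=0$ by Lemma 5(i). With $\nu_k=\sum_{0\le j<k}|\lambda|^{2j}$, these two equations are
$$\bar\lambda^{p-1}+\lambda\sum_{d=0}^{p-1}\lambda^d\nu_{p-1-d}\,\mu_{p+d}=0, \tag{8}$$
$$\sum_{d=0}^{p-1}\lambda^d\nu_{p-d}\,\mu_{p+d}=0. \tag{9}$$
Substitute into Eq.(9), in turn, the identities
$$\nu_{p-d}=1+|\lambda|^2\nu_{p-1-d},\qquad \nu_{p-d}=\nu_{p-1-d}+|\lambda|^{2(p-1-d)}.$$
Using Eq.(8), we obtain
$$\theta(\lambda)=\bar\lambda^{p},\qquad \theta(1/\bar\lambda)=\lambda^{-p}. \tag{10}$$

If $|\lambda|\ne1$, Eq.(10) gives a point with $|\zeta|>1$ and $|\theta(\zeta)|=|\zeta|^p$. But the maximum principle gives $|\theta(\zeta)|\le|\zeta|^{p-1}$ at every such point.

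If $|\lambda|=1$, Eq.(9) says that $\lambda\theta'(\lambda)=p\,\theta(\lambda)$, so $|\theta'(\lambda)|=p$. But Bernstein's inequality gives $|\theta'|\le p-1$ on the unit circle. (Q.E.D.)

### 3.2 Shape of the residual space

Put $w=(w_1,\dots,w_L)=(z_1^{-1},z_2,\dots,z_L)$. Let $\mathcal P$ be the space of polynomials in $w$ of degree at most $r$ in each variable. Since $r<N_l$, its monomials are orthonormal in $\mathbb C^M$. In particular, two elements of $\mathcal P$ that agree at the sample points are equal as polynomials.

The *backward shift* in $w_l$ deletes the terms free of $w_l$ and divides the remaining terms by $w_l$.

**Lemma 7 (One corner)** *After reflecting some of $z_2,\dots,z_L$, the space $U=z_1G$ consists of polynomials in $w$ of degree less than $r$ in each variable. It contains $1$ and is invariant under all backward shifts.*

**Proof.** Apply Lemma 5 with $l=1$, and put $B'=\{n\in B:n_1=0\}$. By (ii), the space $G$ lies in the span of the orthonormal monomials
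$$z_1^{-j}\boldsymbol z^n\quad :1\le j\le r,\ n\in B'.$$
We identify $g\in G$ with its coefficient vector $(\alpha C^{j-1}g)_{j=1}^r$. The operator $C$ then shifts the coefficients towards $j=1$.

Consider the matrix
$$\mathbf S=(S_{j+k-1})_{j,k=1}^r=(\alpha C^{j-1})_{j}\cdot(C^{k-1}\gamma)_{k}.$$
The second factor maps onto $G$, because $\gamma\gamma^*=I-CC^*$ implies $\sum_{k=1}^r C^{k-1}\gamma\gamma^*(C^*)^{k-1}=I$. Hence the range of $\mathbf S$ is $G$.

By (i) and (iii), the entry of $\mathbf S$ in row $(j,n)$ and column $(k,n')$ depends only on $j+k$ and $n-n'$. For each $l\ge2$, the matrix is therefore block Toeplitz with respect to $n_l$, and its rank is $r<N_l$. A geometric progression in its range would have the form $z_1^{-r}\sum_i\lambda^iz_l^iv$ with $v\in F_l$. Lemma 6, applied to the $l$-th variable, excludes this.

Lemma 11 now provides an index $d_l\in\{0,\dots,N_l-1\}$ and a splitting of $G$ into two parts. One is supported on $n_l<d_l$ and is invariant under the shift towards $n_l=0$. The other is supported on $n_l>d_l$ and is invariant under the shift towards $n_l=N_l-1$.

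These splittings are given by coordinate projections, which commute for different $l$. Hence $G$ is a direct sum of pieces indexed by the $2^{L-1}$ corners $c$ of $B'$. Each piece is invariant under $C$ and under the shifts towards its corner. A nonzero piece contains $z_1^{-1}\boldsymbol z^c$. Indeed, take a nonzero element and a term of it that requires the largest number of shifts to reach $z_1^{-1}\boldsymbol z^c$. Those shifts delete all the other terms.

We next show that only one piece is nonzero. The argument is a weighted form of the reasoning behind Keller's lemma on cube tilings [6]. For $n\in B'$, put $h(n)=\|P(z_1^{-1}\boldsymbol z^n)\|^2$. Then
$$1-h(n)=\sum_{k\in\mathbb Z^L}|\langle \boldsymbol z^k,1\rangle|^2\,\mathbf 1_B(n-e_1-k). \tag{11}$$
As a function on $B'$, each indicator in Eq.(11) is zero or a product of indicators of initial or final segments of the sets $\{0,\dots,N_l-1\}$. The functional
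$$\ell_l(\varphi)=\varphi(0)-\varphi(d_l)+\varphi(N_l-1)$$
is nonnegative on the indicators of such segments, and $\ell_l(1)=1$. Apply $\ell_2\otimes\cdots\otimes\ell_L$ to Eq.(11). Since $h(n)=0$ whenever some $n_l$ equals $d_l$, we obtain
$$\sum_{c}h(c)\le1,$$
where $c$ runs over the corners. Each nonzero piece contributes $1$ to this sum, so there is exactly one such piece.

Finally, reflecting $z_l$ multiplies $R(A)$ and $G$ by $z_l^{1-N_l}$. In the new variable, the exponent $n_l$ becomes $N_l-1-n_l$. We may thus move the corner to $c=0$. (Q.E.D.)

For $S\subseteq\{1,\dots,L\}$, put $u_S=\prod_{l\in S}z_l^{N_l}$ and $w_S=\prod_{l\in S}w_l$.

**Lemma 8 (The residual space is a box)** *In the situation of Lemma 7, there are positive integers $a_l$ with $a_1\cdots a_L=r$ such that*
$$U=\mathrm{span}\{w^n:0\le n_l<a_l\ \text{ for all } l\}. \tag{12}$$
*Furthermore, put $t_l=w_l^{a_l}$ and $t_S=\prod_{l\in S}t_l$. Then the $2^L$ vectors $u_S$ form a basis of $\mathcal E=\mathrm{span}\{t_S\}$.*

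**Proof.** Let $f\otimes\overline g$ denote the Neumann-Schatten product $\langle\,\cdot\,,g\rangle f$, and put $\Gamma_l(X)=z_lXz_l^{-1}$ for an operator $X$. Apply $\prod_l(1-\Gamma_l)$ to the identity
$$I=P+\sum_{n\in B}\boldsymbol z^n\otimes\overline{\boldsymbol z^n}.$$
The left-hand side is annihilated, and the sum telescopes. Let $f_1=1,f_2,\dots,f_r$ be an orthonormal basis of $U$. Since $P=\Gamma_1^{-1}\left(\sum_i f_i\otimes\overline{f_i}\right)$, the result is
$$\sum_S(-1)^{|S|}\sum_i (w_Sf_i)\otimes\overline{(w_Sf_i)}=\sum_S(-1)^{|S|}\,u_S\otimes\overline{u_S}. \tag{13}$$

All the $w_Sf_i$ lie in $\mathcal P$. In the monomial basis of $\mathcal P$, the left-hand side of Eq.(13) is the coefficient matrix of the polynomial
$$D(w,s)=k(w,s)\prod_l(1-w_ls_l),\qquad k(w,s)=\sum_if_i(w)\bar f_i(s),$$
where $\bar f_i$ has the conjugate coefficients. By Eq.(13), this matrix has rank at most $2^L$. Since $f_2,\dots,f_r$ have no constant term, $k(w,0)=k(0,s)=1$. Lemma 12 gives $k=\prod_lk_l(w_l,s_l)$.

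The polynomials $k(\cdot,s)$ span $U$. Hence $U$ is the tensor product of the spaces $U\cap\mathbb C[w_l]$. Each of these is invariant under the backward shift, so it consists of all polynomials of degree less than some $a_l$. This proves Eq.(12).

It follows that $D=\prod_l\left(1-(w_ls_l)^{a_l}\right)$. Thus the operator in Eq.(13) has range $\mathcal E$, which has dimension $2^L$. This range is contained in the span of the $2^L$ vectors $u_S$. (Q.E.D.)

### 3.3 Derivation of the cyclic system

**(Proof of Theorem 4)**

Sufficiency is Lemma 3. For necessity, number the variables so that the nilpotency index of $C$ in Lemma 5 is largest for $l=1$. Reflections do not change these indices. Apply Lemmas 7 and 8. By Eq.(12), the index for the $l$-th variable is $a_l$. Hence $a_1=\max_la_l$.

Monomials span $\mathbb C^M=R(A)\oplus G$, so the $M$ sample points are distinct. By Lemma 3, it suffices to show that they satisfy a cyclic system of excess $r$.

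*Case 1: $a_1<r$.* Every $a_l$ is a proper divisor of $r$, so $2a_l\le r$. Hence products of two elements of $\mathcal E$ lie in $\mathcal P$.

By Lemma 8, $z_l^{N_l}=f(t)$ for a multilinear polynomial $f$. Since $|f(t)|=1$ at the sample points,
$$f(t)\cdot t_1\cdots t_L\,\bar f(t_1^{-1},\dots,t_L^{-1})=t_1\cdots t_L$$
holds there. Both sides lie in $\mathcal P$, so this is a polynomial identity. Thus $f$ divides a monomial, and $z_l^{N_l}=c_lt_{R_l}$ for some set $R_l$, with $|c_l|=1$.

The sets $R_l$ are nonempty because the $u_S$ are linearly independent. They are pairwise disjoint because $u_{\{l,j\}}\in\mathcal E$. Hence $R_l=\{\rho(l)\}$ for a permutation $\rho$. This gives Eq.(3) with $b_1=-a_1$ and $b_l=a_l$ for $l\ge2$.

Assume that $\rho$ has a cycle $Z$ not containing $1$. The equations with $l\in Z$ allow only $\prod_{l\in Z}N_l-\prod_{l\in Z}a_l$ values of $(z_l)_{l\in Z}$. But $\prod_{l\in Z}N_l$ monomials in these variables are linearly independent on the sample points. This contradiction shows that $\rho$ is a single cycle.

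*Case 2: $a_1=r$.* Write $z=z_1$, $p=N_1$, $F=F_1$, $u=z^p$, and $N'=N/p=\dim F$. Now $G=\mathrm{span}\{z^{-1},\dots,z^{-r}\}$, so Eq.(6) gives
$$uF=(F\ominus\mathbb C1)\oplus\mathbb Cz^{-r}. \tag{14}$$

Assume that $1,u,\dots,u^{k-1}\in F$ for some $1\le k\le N'$. Since $uF\perp1$, the vectors $1,u,\dots,u^k$ are orthonormal. Put
$$n=kp+r,\qquad \kappa=\langle u^k,z^{-r}\rangle=\langle z^n,1\rangle,\qquad F'=F\ominus\mathrm{span}\{1,\dots,u^{k-1}\}.$$

We compute $\mathrm{tr}(z^n)$. By Eq.(5), $\mathbb C^M$ is the orthogonal sum of the $n$ lines $\mathbb Cz^j$ with $-r\le j<kp$ and the spaces $z^iF'$ with $0\le i<p$. Each line contributes $\kappa$ to the trace. For $v\in F'$, using Eq.(14) $k$ times gives
$$z^nv=z^ru^kv\in z^rF+\mathrm{span}\{1,\dots,u^{k-1}\}.$$
This space is orthogonal to $F'$ because $0<r<p$. Hence the spaces $z^iF'$ contribute nothing. Comparison with Eq.(4) yields
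$$M\kappa=n\kappa .$$

If $k<N'$, then $n<M$. So $\kappa=0$, and $u^k\in F$ by Eq.(14). By induction, $1,u,\dots,u^{N'-1}$ is an orthonormal basis of $F$, and $u^{N'}\perp F$. Eq.(14) then gives
$$u^{N'}=cz^{-r},\quad\text{that is,}\quad z^M=c, \tag{15}$$
with $|c|=1$.

The powers of $z$ span $\mathbb C^M$, so $z$ runs through all $M$ roots of Eq.(15). The number of values of $u$ is therefore
$$M/\gcd(p,r)\ge2M/p>2N'. \tag{16}$$

Each monomial of the basis of $F_1$ equals $f(u)$ with $\deg f<N'$. The equation $f(u)\,u^{N'-1}\bar f(u^{-1})=u^{N'-1}$ holds at the sample points, and hence identically by Eq.(16). So that monomial is a constant multiple of a power of $u$. The exponents obtained in this way run exactly once through $0,\dots,N'-1$. They depend additively on the exponent vector of the monomial, since Eq.(16) shows that $u^j$ is not constant for $0<|j|<2N'$.

Let $k_l$ be the exponent belonging to $z_l$, and renumber so that $k_2<\dots<k_L$. We claim that $k_l=N_2\cdots N_{l-1}$, where the empty product is $1$. By induction, the monomials in $z_2,\dots,z_{l-1}$ account for exactly the exponents below this product. The smallest remaining exponent is $k_l$, which proves the claim.

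Together with Eq.(15), this gives
$$z_1^{N_1}=c_1z_2,\quad\dots,\quad z_{L-1}^{N_{L-1}}=c_{L-1}z_L,\quad z_L^{N_L}=c_Lz_1^{-r},$$
which is a cyclic system of excess $r$. (Q.E.D.)

## 4 Number of optimal sets

Let $d_L(r)$ be the number of ways of writing $r$ as an ordered product of $L$ positive integers.

**Corollary 9** *Under the assumptions of Theorem 4, the number of optimal sets up to translation is*
$$2^{L-1}(L-1)!\,d_L(r). \tag{17}$$
*For $M=N+1$ and arbitrary $N_l\ge2$, every optimal set becomes*
$$\boldsymbol x_m=\frac{2\pi m}{N+1}\,(1,\ N_1,\ N_1N_2,\ \dots,\ N_1\cdots N_{L-1})\quad :1\le m\le N+1 \tag{18}$$
*after a translation, reflections, and a renumbering of the variables.*

**Proof.** Eq.(18) is Case 2 of the preceding proof with $r=1$.

A translation makes all $c_l$ equal to $1$, and Eq.(17) is the number of pairs $(\rho,b)$. It remains to show that two pairs $(\rho,b)$ and $(\rho',b')$ defining the same subgroup are equal.

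On that subgroup, $z_{\rho(l)}^{b_{\rho(l)}}=z_{\rho'(l)}^{b'_{\rho'(l)}}$. The exponents have modulus at most $r$, so Eq.(2) forces $\rho=\rho'$. Hence $z_j^{b_j-b_j'}=1$ for every $j$.

Solving Eq.(3) successively around the cycle shows that at most $r/|b_j|$ solutions share a given value of $z_j$. So $z_j$ takes at least $M|b_j|/r>2|b_j|$ values. In the same way, it takes more than $2|b'_j|$ values. Thus it takes more than $|b_j-b_j'|$ values, and $b_j=b_j'$. (Q.E.D.)

The next theorem shows that the range of $r$ in Theorem 4 cannot be enlarged at either end. Its construction extends the unions of rotated polygons in [10, Theorem 20].

**Theorem 10** *Assume that $r=\min_lN_l$, or that $r=0$ and $L\ge2$. Then there is a continuum of optimal sets of $N+r$ points that are pairwise inequivalent under translation and are not translates of subgroups.*

**Proof.** Let $N_1=\min_lN_l$. Choose an optimal set $Y$ of $(N+r)/N_1$ points for the variables $z_2,\dots,z_L$. For $r=0$ take the product grid, and for $r=N_1$ use Lemma 3 with excess one. If $L=1$, let $Y$ be two copies of a single point.

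Over each point of $Y$, let $z_1$ run through an arbitrarily rotated regular $N_1$-gon. If $n_1\ne0$, Eq.(2) holds on each polygon. If $n_1=0$, it holds because $Y$ is optimal.

There are at least two polygons, and their relative rotation is free. Each set has only finitely many differences of points, so we obtain a continuum of translation classes. The torus has only finitely many subgroups of order $N+r$. (Q.E.D.)

## 5 Conclusion

We determined all optimal sets of $M$ sample points for the multivariate trigonometric polynomial model when $N<M<N+\min_lN_l$. They are the solution sets of cyclic systems, and their number up to translation is given by Eq.(17). For $L\ge2$, continuous families of non-lattice designs exist at both $M=N$ and $M=N+\min_lN_l$. The classification for $M\ge N+\min_lN_l$ is not treated here.

## Appendix: Mathematical preliminaries

The first lemma is a block version of the classical structure theory of Hankel matrices of low rank, which goes back to Sylvester and Kronecker. We prove it in the form needed above.

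**Lemma 11** *Let $R_j$, $|j|<q$, be operators on a finite dimensional space $Y$. Let $\mathcal G\subset Y^q$ be the range of $(R_{i-j})_{0\le i,j<q}$, and assume that $0<r=\dim\mathcal G<q$. Assume also that $\mathcal G$ contains no vector $(v,\lambda v,\dots,\lambda^{q-1}v)$ with $v\ne0$ and $\lambda\neq0$. Then there are $d\in\{0,\dots,q-1\}$ and a decomposition $\mathcal G=\mathcal G^-\oplus\mathcal G^+$ with the following properties.*

(i) *$\mathcal G^-$ is supported on the indices $i<d$ and is invariant under $g\mapsto(g_1,\dots,g_{q-1},0)$.*

(ii) *$\mathcal G^+$ is supported on the indices $i>d$ and is invariant under $g\mapsto(0,g_0,\dots,g_{q-2})$.*

**Proof.** Let $W_k\subset Y^k$ be spanned by the vectors $(R_sv,\dots,R_{s+k-1}v)$ with $v\in Y$ and $-q<s\le q-k$. Put $\delta_k=\dim W_k$. Then $W_q=\mathcal G$ and $\delta_{2q}=0$. Let $\pi_0$ delete the last entry of a vector, and let $\pi_1$ delete the first.

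For $q\le k\le2q-1$, consider the maps
$$W_{k+1}\to W_k\oplus W_k\to W_{k-1},\qquad g\mapsto(\pi_0g,\pi_1g),\quad (f,f')\mapsto\pi_1f-\pi_0f'.$$
The first is injective, the second is surjective, and their composition is zero. Hence $\delta_{k-1}-\delta_k\le\delta_k-\delta_{k+1}$. It follows that
$$q(\delta_{q-1}-\delta_q)\le\sum_{k=q}^{2q-1}(\delta_k-\delta_{k+1})=r<q,$$
so $\delta_{q-1}\le r$.

By assumption, $\pi_1-\lambda\pi_0:\mathcal G\to W_{q-1}$ is injective for every $\lambda\ne0$. It is therefore bijective. Put $Z=(\pi_1-\pi_0)^{-1}\pi_1$. Then $(1-\lambda)Z+\lambda I$ is invertible for every $\lambda\ne0$, so the only possible eigenvalues of $Z$ are $0$ and $1$. Let $\mathcal G^-$ and $\mathcal G^+$ be the corresponding generalized eigenspaces, and put $d=\dim\mathcal G^-$.

On $\mathcal G^-$, the operator $E=(Z-I)^{-1}Z$ is nilpotent and satisfies $\pi_1=\pi_0E$. Hence $g_i=(E^ig)_0=0$ for $i\ge d$. Since $d\le q-1$, the last entry of $Eg$ vanishes, so $E$ is the shift in (i).

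The same argument with $Z^{-1}(Z-I)$ shows that $\mathcal G^+$ is invariant under the other shift and is supported on $i\ge q-(r-d)>d$. (Q.E.D.)

**Lemma 12** *Let $k(w,s)$ be a polynomial in $2L$ variables with $k(w,0)=k(0,s)=1$, and put $D(w,s)=k(w,s)\prod_l(1-w_ls_l)$. Assume that the polynomials $D(\cdot,s)$, $s\in\mathbb C^L$, span a space of dimension at most $2^L$. Then $k(w,s)=\prod_lk_l(w_l,s_l)$ for some polynomials $k_l$.*

**Proof.** Choose generic complex numbers $s_l^0,s_l^1$ for $1\le l\le L$. For $\varepsilon\in\{0,1\}^L$, define the points
$$s^{(\varepsilon)}=(s_l^{\varepsilon_l})_l,\qquad w^{(\varepsilon)}=(1/s_l^{1-\varepsilon_l})_l,$$
where the superscripts are labels. The matrix $\left(D(w^{(\varepsilon)},s^{(\varepsilon')})\right)$ is diagonal, and its diagonal entries are nonzero for a generic choice. Hence evaluation at the $2^L$ points $w^{(\varepsilon)}$ maps the span of the $D(\cdot,s)$ onto $\mathbb C^{2^L}$. By the assumption on the dimension, it is injective on that span.

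Put $s'=(s_2^0,\dots,s_L^0)$. For every $t\in\mathbb C$, the polynomial $D(\cdot,(t,s'))$ vanishes at all the points $w^{(\varepsilon)}$ except possibly the two with $\varepsilon_2=\dots=\varepsilon_L=0$. So these polynomials span a space of dimension at most two, and
$$D(w,(t,s'))=f(w)a(t)+g(w)b(t)$$
for polynomials $f,g,a,b$. We may assume that $b\ne0$.

The left-hand side vanishes at $t=1/w_1$, so $g(w)=-f(w)\,a(1/w_1)/b(1/w_1)$. Therefore $k(w,(t,s'))$ is a rational function of $w$ times a rational function of $(w_1,t)$. Since $s'$ is generic, this proves
$$\frac{\partial^2\log k}{\partial w_j\,\partial s_l}=0\quad : j\ne l \tag{19}$$
for $l=1$. The same argument applies to every $l$.

Every term of the power series of $\log k$ at the origin involves both some $w_j$ and some $s_l$, because $k(w,0)=k(0,s)=1$. By Eq.(19), such a term involves only a single pair $(w_l,s_l)$. Hence $k$ is the product of its restrictions to these pairs of variables. (Q.E.D.)
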